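\documentclass{amsart}
\usepackage{amssymb,enumerate,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}
\newcommand{\eq}{\approx}
\newcommand{\imp}{\Rightarrow}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uk}{\mathbb{U}_k}
\newcommand{\Qg}{\mathbb{Q}}
\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\A}{\alg{A}}
\newcommand{\B}{\alg{B}}
\newcommand{\C}{\alg{C}}
\newcommand{\F}{\alg{F}}
\newcommand{\sy}[1]{\mathsf{#1}}

\begin{document}

\title{Admissible Clauses in Finitely Generated Quasivarieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Metcalfe and R\"othlisberger gave an algorithm that finds, for a finitely generated quasivariety, the smallest finite set of finite algebras in which exactly the admissible quasiequations are valid. This theorem is extended here to clauses with between one and $k$ conclusions, for every $k$. For a fixed quasivariety, the size of the algebras is at most triply exponential in $k$. It is at most doubly exponential given a Mal'cev term, and at most exponential in a polynomial given a near-unanimity term. Admissibility of arbitrary clauses lies in 3EXPTIME, coNEXPTIME, and coNP, respectively. In each case, fixed finite algebras show that no exponential can be saved and that the problem can be complete for its class. In particular, there is a finite algebra, generating a congruence distributive variety, whose admissible clauses form a 3EXPTIME-complete set. For the same algebra, allowing one existentially quantified variable in the conclusion of a quasiequation leads to undecidability.
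\end{abstract}

\maketitle

\section{Introduction}

The admissibility of \emph{quasiequations} in a quasivariety generated by a finite set $\K$ of finite algebras can be tested in finite algebras. Metcalfe and R\"othlisberger~\cite{MR13} showed that there is a best choice of test algebras: their algorithm \textsc{AdmAlgs} returns the unique minimal set in which exactly the admissible quasiequations are valid. Their theorem does not cover \emph{clauses}, where the conclusion is a disjunction of equations. Our aim is to remove this restriction and to determine the cost of doing so.

A clause is admissible if every substitution that makes all of its premises valid makes at least one of its conclusions valid. Admissible clauses describe the universal theory of the free algebra $\F_\K(\omega)$, and they record properties that quasiequations miss. For example, $\{x \lor y \eq \top\} \imp \{x \eq \top,\ y \eq \top\}$ is admissible but not valid in bounded distributive lattices, although every admissible quasiequation of this variety is valid. Whitman's condition for lattices and the disjunction property of intuitionistic logic have the same form.

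Cabrer and Metcalfe~\cite{CM15} used natural dualities to axiomatize the admissible clauses of several finitely generated quasivarieties, pointing out that the algorithms of~\cite{MR13} do not apply to clauses. The duality-based method of Cabrer, Freisberg, Metcalfe, and Priestley~\cite{CFMP19} finds minimal test algebras in cases beyond the reach of \textsc{AdmAlgs}, but again only for quasiequations. Completeness properties for clauses are studied in~\cite{CM15,AU24}, and universal theories of particular free algebras in~\cite{CaM24,NP25}. Je\v{r}\'abek proved that admissibility of multiple-conclusion rules is PSPACE-complete for \L ukasiewicz logic~\cite{Jer13} and, without parameters, is in coNP for transitive modal logics of bounded depth and width~\cite{Jer20}. For arbitrary finite algebras, the closest lower bound that we know is Kozik's finitely generated variety with a 2EXPTIME-complete membership problem~\cite{Koz09}.

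No finite set of finite algebras can serve for all clauses at once, since it satisfies $\emptyset \imp \{x_i \eq x_j : 1 \le i<j \le m\}$ for large $m$. We therefore grade clauses by the number of their conclusions. For every $k \ge 1$, we obtain a unique minimal set $\M_k(\K)$ of test algebras for clauses with between one and $k$ conclusions, and an algorithm that computes it (Theorem~\ref{t:main}). The case $k=1$ is the theorem of~\cite{MR13}. The test algebras are at most triply exponential in $k$, and a three-element algebra attains this growth. Nor can a different decision method avoid three exponentials: for one fixed finite algebra, admissibility of clauses is 3EXPTIME-complete (Theorem~\ref{t:hard}). By contrast, admissibility of quasiequations is in coNP for every fixed $\K$.

It was suggested in~\cite{MR13} that congruence permutability or distributivity might allow faster algorithms. For clauses, the two conditions behave differently. Permutability of the generated variety lowers the worst case to coNEXPTIME, while our 3EXPTIME-complete example generates a congruence distributive variety. A near-unanimity term, present in all lattice-based algebras, lowers the worst case to coNP.

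Section~\ref{s:prelim} fixes notation. Section~\ref{s:gen} develops minimal generating sets for classes defined by clauses with a bounded number of conclusions, and Section~\ref{s:free} bounds the number of free generators that such clauses require. The algorithm, the upper bounds, and examples follow in Section~\ref{s:alg}. Section~\ref{s:lower} contains the proof of 3EXPTIME-hardness and an undecidability result that limits further extensions. Section~\ref{s:logics} treats finite-valued logics, and Section~\ref{s:conc} lists some open problems.

\section{Preliminaries}\label{s:prelim}

We refer to~\cite{BS81} for universal algebra. All languages are finite and algebraic. Throughout, $\K$ is a finite set of finite algebras with at least one non-trivial member, $n = \max\{|A| : \A \in \K\}$, and $k \ge 1$. A \emph{$k$-fold product} is an algebra $\A_1 \times \dots \times \A_k$ with factors in $\K$, repetitions being allowed.

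The quasivariety generated by $\K$ is $\Qg(\K) = \mathbb{ISP}(\K)$. It contains the free algebras $\F_\K(d) \le \F_\K(\omega)$. For finite $d \ge 1$, we identify $\F_\K(d)$ with the subalgebra of $\prod_{\A \in \K} \A^{A^d}$ generated by the $d$ tuples of projections. Hence
\begin{equation}\label{e:size}
|F_\K(d)| \le n^{|\K| n^d}.
\end{equation}

A \emph{clause} $\Sigma \imp \Delta$ consists of finite sets of equations $\Sigma$ and $\Delta$, its premises and conclusions. An \emph{assignment} in $\A$ is a homomorphism from the term algebra to $\A$. It \emph{refutes} the clause if it satisfies all premises and no conclusion. The clause is \emph{valid} in a class if no assignment in a member refutes it. A \emph{$k$-clause} is a clause with $1 \le |\Delta| \le k$, so the $1$-clauses are the quasiequations.

A substitution $\sigma$ \emph{unifies} $\f \eq \p$ if $\sigma(\f) \eq \sigma(\p)$ is valid in $\K$. A clause is \emph{$\K$-admissible} if every substitution that unifies all of its premises unifies one of its conclusions. This holds exactly when the clause is valid in $\F_\K(\omega)$~\cite[Theorem~2]{CM15}. Clauses without conclusions need no separate treatment, since $\Sigma \imp \emptyset$ is admissible if and only if $\Sigma \imp \{x \eq y\}$ is admissible for distinct new variables $x,y$.

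A \emph{Mal'cev term} for $\K$ is a term $m$ such that $\K$ satisfies $m(x,y,y) \eq x \eq m(y,y,x)$. Such a term exists exactly when $\K$ generates a congruence permutable variety. A \emph{near-unanimity term} for $\K$ is a term of arity at least $3$ that takes the value $x$ in members of $\K$ whenever all but at most one of its arguments equal $x$. We use the following two results.

\begin{lem}[\cite{BP75}]\label{l:BP}
Let $\K$ have an $(r+1)$-ary near-unanimity term, and let $\B$ be a subalgebra of a finite product of members of $\K$. A tuple belongs to $B$ if on every set of at most $r$ coordinates it agrees with some element of $B$.
\end{lem}

\begin{lem}[\cite{BMS19}]\label{l:BMS}
For fixed $\K$ with a Mal'cev term, the following problem is in {\rm NP}: given tuples $b,a_1,\dots,a_d$ in a finite product of members of $\K$, does $b$ belong to the subalgebra generated by $a_1,\dots,a_d$?
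\end{lem}

\section{Finitely Generated Classes}\label{s:gen}

For a class $\G$ of algebras, let $\Uk(\G)$ be the class of algebras satisfying all $k$-clauses valid in $\G$. We say that $\G$ \emph{generates} this class. Note that $\Uk(\G)$ is closed under subalgebras and that $\mathbb{U}_1(\G) = \Qg(\G)$. For $k>1$, the class need not be closed under products, so we need a replacement for the subdirect decompositions used in~\cite[Section~3]{MR13}.

A \emph{$k$-set} of an algebra is a non-empty set $D$ of at most $k$ pairs of distinct elements. A map $f$ \emph{separates} $D$ if $f(a) \neq f(b)$ for all $(a,b) \in D$. In this case, the image $f[D]$ is again a $k$-set.

\begin{lem}\label{l:sep}
The following are equivalent for a finite algebra $\B$ and a class $\G$:
\begin{enumerate}[\rm (1)]
\item $\B \in \Uk(\G)$.
\item Every $k$-set of $\B$ is separated by a homomorphism into a member of $\G$.
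\end{enumerate}
\end{lem}
\begin{proof}
(1) $\Rightarrow$ (2) Let $D$ be a $k$-set. Take a variable $x_b$ for each $b \in B$, let $\Sigma$ consist of the equations $\star(x_{b_1},\dots,x_{b_r}) \eq x_{\star(b_1,\dots,b_r)}$ describing the operations of $\B$, and let $\Delta = \{x_a \eq x_b : (a,b) \in D\}$. The $k$-clause $\Sigma \imp \Delta$ fails in $\B$, so some assignment $h$ refutes it in a member of $\G$. Then $b \mapsto h(x_b)$ is a homomorphism separating $D$.

(2) $\Rightarrow$ (1) Suppose that $h$ refutes a $k$-clause in $\B$. The pairs of values of the conclusions form a $k$-set. If $f$ is a homomorphism into a member of $\G$ separating this set, then $fh$ refutes the clause in that member.
\end{proof}

Let $\U = \Uk(\G)$. We call a finite $\B \in \U$ \emph{$k$-irreducible in $\U$} if it has a $k$-set $D$ such that every homomorphism from $\B$ into a member of $\U$ that separates $D$ is injective. For $k=1$, this is subdirect irreducibility relative to $\U$.

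As in~\cite{MR13}, finite sets of finite algebras are compared using the multiset ordering of~\cite{DM79}. That is, $\M$ is \emph{smaller} than $\G$ if, for the largest $s$ such that the two sets have different numbers of $s$-element members, $\M$ has fewer. A finite set of finite algebras generating $\U$ is a \emph{minimal generating set} if no smaller such set generates $\U$.

\begin{thm}\label{t:min}
Let $\U = \Uk(\M)$, where $\M$ is a finite set of algebras that are $k$-irreducible in $\U$ and none of which embeds into another. Let $\G$ be any finite set of finite algebras generating $\U$. Then:
\begin{enumerate}[\rm (a)]
\item Each member of $\M$ is a retract of a member of $\G$.
\item Either $\M$ is smaller than $\G$, or the two sets coincide up to isomorphism.
\end{enumerate}
In particular, $\M$ is the unique minimal generating set for $\U$ up to isomorphism.
\end{thm}
\begin{proof}
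(a) Let $D$ witness the $k$-irreducibility of $\B \in \M$. Two applications of Lemma~\ref{l:sep} give homomorphisms $f \colon \B \to \C$ separating $D$ and $g \colon \C \to \B'$ separating $f[D]$, with $\C \in \G$ and $\B' \in \M$. Then $gf$ separates $D$ and is therefore injective. So $\B' = \B$, the map $gf$ is an automorphism, and $(gf)^{-1}g$ is a left inverse of $f$.

(b) Cancel each member of $\M$ that has an isomorphic copy in $\G$ against one such copy, leaving sets $\M'$ and $\G'$. By (a), each $\B \in \M'$ embeds properly into some $\C \in \G$. This $\C$ is not isomorphic to a member of $\M$, so $\C \in \G'$. Hence either both $\M'$ and $\G'$ are empty, or some member of $\G'$ is larger than all members of $\M'$.
\end{proof}

\section{Admissibility and Free Algebras}\label{s:free}

For quasiequations, $n$ free generators suffice to test admissibility (\cite[Lemma~4.1.10]{Ryb97}; see also~\cite{MR13}). The usual lifting argument extends to clauses if the members of $\K$ are replaced by their products. Let
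\[
d_k(\K) = \min\{d \ge 1 : \text{every $k$-fold product is generated by at most $d$ elements}\}.
\]

\begin{prop}\label{p:free}
If $d \ge d_k(\K)$, then a $k$-clause is $\K$-admissible if and only if it is valid in $\F_\K(d)$.
\end{prop}
\begin{proof}
An admissible clause is valid in $\F_\K(\omega)$ and hence in $\F_\K(d)$. Conversely, let $h$ refute a $k$-clause in $\F_\K(\omega)$. List its conclusions, with repetitions if necessary, as $\f_i \eq \p_i$ for $1 \le i \le k$. Since $\F_\K(\omega) \in \mathbb{ISP}(\K)$, there are $\A_i \in \K$ and homomorphisms $f_i \colon \F_\K(\omega) \to \A_i$ with $f_ih(\f_i) \neq f_ih(\p_i)$. Together they define $f \colon \F_\K(\omega) \to \A_1 \times \dots \times \A_k$.

Let $\pi$ be a homomorphism from $\F_\K(d)$ onto this product. Sending each free generator $x$ to a $\pi$-preimage of $f(x)$ defines $g \colon \F_\K(\omega) \to \F_\K(d)$ with $\pi g = f$. Then $gh$ satisfies the premises because $h$ does, and satisfies no conclusion because $\pi g h = fh$ satisfies none.
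\end{proof}

For a single algebra, $d_k$ is known as the \emph{growth rate}. The following estimates are standard in that setting; see Kearnes, Kiss, and Szendrei~\cite{KKS15}, whose probabilistic argument we repeat in (c).

\begin{lem}\label{l:growth}\
\begin{enumerate}[\rm (a)]
\item $d_k(\K) \le n^k$.
\item If $\K$ has a Mal'cev term, then $d_k(\K) \le 1 + k(n-1)$.
\item If $\K$ has an $(r+1)$-ary near-unanimity term, then $d_k(\K) \le 1 + r n^r \ln(kn)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is clear.

(b) Fix an element $a$ of a $k$-fold product. We claim that the tuples differing from $a$ in at most one place generate every tuple $b$. Suppose that $u$ agrees with $b$ in the first $i$ places and with $a$ elsewhere, and that $v$ agrees with $b$ in place $i+1$ and with $a$ elsewhere. Then $m(u,a,v)$ agrees with $b$ in the first $i+1$ places and with $a$ elsewhere. The claim follows by induction.

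(c) Choose $d > r n^r \ln(kn)$ tuples independently and uniformly from a $k$-fold product. There are at most $(kn)^r$ ways to prescribe values on a non-empty set of at most $r$ coordinates. The probability that some prescription is matched by no chosen tuple is at most $(kn)^r \exp(-d/n^r) < 1$. So some choice matches them all, and by Lemma~\ref{l:BP} it generates the product.
\end{proof}

\section{Algorithms and Examples}\label{s:alg}

The algorithm \textsc{ClauseAlgs} in Figure~\ref{f:alg} shrinks the free algebra as far as possible while keeping a given $k$-set separated. It uses only endomorphisms of the free algebra, which are listed by choosing images for the generators. No congruence lattice is computed.

\begin{figure}[t]
\begin{algorithmic}[1]
\Function{ClauseAlgs}{$\K,k$}
\State $\F \gets \F_\K(d_k(\K))$
\State $\M \gets \emptyset$
\ForAll{$k$-sets $D$ of $\F$}
\State choose an endomorphism $e$ of $\F$ separating $D$ with $|e[F]|$ least
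\State add the subalgebra $e[\F]$ to $\M$
\EndFor
\While{some $\B \in \M$ embeds into another member of $\M$}
\State remove $\B$ from $\M$
\EndWhile
\State \Return $\M$
\EndFunction
\end{algorithmic}
\caption{Computing the minimal generating set for $\Uk(\F_\K(\omega))$.}\label{f:alg}
\end{figure}

\begin{thm}\label{t:main}
Let $\K$ be a finite set of finite algebras, not all trivial, and let $k \ge 1$. The set $\M_k(\K)$ returned by \textsc{ClauseAlgs}$(\K,k)$ has the following properties:
\begin{enumerate}[\rm (a)]
\item A $k$-clause is $\K$-admissible if and only if it is valid in $\M_k(\K)$.
\item Up to isomorphism, $\M_k(\K)$ is the unique minimal finite set of finite algebras with property {\rm (a)}. If $\G$ is any finite set of finite algebras with that property, then each member of $\M_k(\K)$ is a retract of a member of $\G$.
\item For fixed $\K$, the running time, and hence the total size of the output, is $2^{2^{O(d_k(\K))}}$. This is $2^{2^{2^{O(k)}}}$ in general, $2^{2^{O(k)}}$ if $\K$ has a Mal'cev term, and $2^{\mathrm{poly}(k)}$ if $\K$ has a near-unanimity term.
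\end{enumerate}
\end{thm}
\begin{proof}
Let $d = d_k(\K)$, $\F = \F_\K(d)$, and $\U = \Uk(\F)$. The identity map separates every $k$-set, so $e$ can always be chosen. After the first loop, $\M$ consists of subalgebras of $\F$, and $\F \in \Uk(\M)$ by Lemma~\ref{l:sep}. So $\M$ and $\F$ satisfy the same $k$-clauses. The second loop preserves this, and (a) follows from Proposition~\ref{p:free}.

For (b), it suffices by Theorem~\ref{t:min} to show that each chosen algebra $e[\F]$ is $k$-irreducible in $\U$. Let $e$ be chosen for $D$, and let $f$ be a homomorphism from $e[\F]$ into a member of $\U$ separating $e[D]$. The image of $f$ is a finite member of $\U$. By Lemma~\ref{l:sep}, it has a homomorphism $g$ into $\F$ separating $fe[D]$. Now $gfe$ is an endomorphism of $\F$ separating $D$, so $|gfe[F]| \ge |e[F]|$. Hence $f$ is injective.

For (c), let $N = |F|$, which is $2^{2^{O(d)}}$ by~\eqref{e:size}. Since $\F$ maps onto the $k$th power of a non-trivial algebra, $k \le \log_2 N = 2^{O(d)}$. Exhaustive search finds $d$ in time $2^{O(kd)}$, and $\F$ is built in time polynomial in $N$ and $n^d$. There are at most $N^{2k}$ sets $D$ and exactly $N^d$ endomorphisms. Each member of $\M$ is $d$-generated, so an embedding test involves at most $N^d$ candidates. All these quantities are $2^{2^{O(d)}}$. The last sentence follows from Lemma~\ref{l:growth}.
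\end{proof}

By uniqueness, $\M_1(\K)$ is the output of \textsc{AdmAlgs}, up to isomorphism. The completeness tests of~\cite{MR13} also extend. Call $\K$ \emph{$k$-structurally complete} if every $\K$-admissible $k$-clause is valid in $\Qg(\K)$, and \emph{almost $k$-structurally complete} if this holds for those whose premises have a common unifier.

\begin{cor}\label{c:sc}
Given $\K$ and $k$, both properties are decidable.
\end{cor}
\begin{proof}
A $k$-clause fails in $\mathbb{ISP}(\K)$ if and only if it fails in some $k$-fold product $\alg{P}$: project onto one suitable coordinate for each conclusion. So $\K$ is $k$-structurally complete if and only if every such $\alg{P}$ lies in $\Uk(\M_k(\K))$.

Premises have a common unifier exactly when they are satisfiable in $\F_\K(1)$. Hence a clause fails in $\alg{P} \times \F_\K(1)$ if and only if it fails in $\alg{P}$ and its premises have a common unifier. So $\K$ is almost $k$-structurally complete if and only if every $\alg{P} \times \F_\K(1)$ lies in $\Uk(\M_k(\K))$. Both conditions can be checked using Lemma~\ref{l:sep}.
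\end{proof}

For fixed $\K$ and $k$, admissibility of $k$-clauses is in coNP, since a refuting assignment in $\M_k(\K)$ can be guessed. With no bound on the number of conclusions, we obtain the following.

\begin{thm}\label{t:upper}
The problem of deciding whether a clause is $\K$-admissible is
\begin{enumerate}[\rm (a)]
\item in {\rm 3EXPTIME}, even if the operation tables of $\K$ are part of the input;
\item in {\rm coNEXPTIME} for each fixed $\K$ with a Mal'cev term;
\item in {\rm coNP} for each fixed $\K$ with a near-unanimity term.
\end{enumerate}
\end{thm}
\begin{proof}
We may assume that the clause has $k \ge 1$ conclusions. Apply Proposition~\ref{p:free} with a value of $d$ supplied by Lemma~\ref{l:growth}.

(a) For an input of length $s$, we have $d = n^k \le 2^{s^2}$, so the bound $N$ in~\eqref{e:size} is triply exponential in a polynomial in $s$. Building $\F_\K(d)$ and trying all assignments takes time $N^{O(s)}$.

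(b), (c) The product containing $\F_\K(d)$ has at most $|\K|n^d$ coordinates. This number is exponential in $k$ in case (b) and polynomial in case (c). To certify non-admissibility, guess a tuple for each variable of the clause, and check coordinatewise that the resulting assignment refutes it. It remains to verify that the tuples lie in $\F_\K(d)$. In case (b), this takes nondeterministic exponential time by Lemma~\ref{l:BMS}. In case (c), Lemma~\ref{l:BP} reduces it to polynomially many tests in products of bounded size.
\end{proof}

The next three examples show that no exponential can be removed from the size bounds in Theorem~\ref{t:main}.

\begin{exa}\label{ex:bool}
Let $\alg{2}$ be the two-element Boolean algebra, which has a majority term. Every non-trivial finite Boolean algebra embeds into $\F_{\alg{2}}(\omega)$. So a $k$-clause is admissible if and only if it is valid in all Boolean algebras, equivalently, in $\alg{2}^k$. A homomorphism that separates each of the $k$ atoms of $\alg{2}^k$ from $0$ is injective. Hence $\M_k(\alg{2}) = \{\alg{2}^k\}$ by Theorem~\ref{t:min}. Admissibility is coNP-complete here, since it includes tautology checking.
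\end{exa}

\begin{exa}\label{ex:three}
For $n \ge 3$, let $\A_n$ have universe $A = \{0,\dots,n-1\}$, the constant $0$, and operations
\[
x \land y = \begin{cases} 1 & \text{if } x=y=1\\ 0 & \text{otherwise,}\end{cases}
\qquad
\chi_a(x) = \begin{cases} 1 & \text{if } x=a\\ 0 & \text{otherwise}\end{cases}
\quad (a \in A).
\]
Since $\chi_0$ acts as negation on $\{0,1\}$, the $d$-ary term operations are the projections and all maps $A^d \to \{0,1\}$.

Let $C = A^k \setminus \{0,1\}^k$ and $d = |C| = n^k - 2^k$. Every tuple in $\{0,1\}^k$ is the image of a member of $C$ under $\chi_1$ or $\chi_2$. So $d_k(\A_n) \le d$, and $\M_k(\A_n)$ consists of subalgebras of $\F_{\A_n}(d)$. Take a variable $y_c$ for each $c \in C$, and consider
\[
\emptyset \ \imp\ \Big\{ \bigwedge_{c \in C} \chi_{c_i}(y_c) \eq 0 \ :\ 1 \le i \le k \Big\}.
\]
No conclusion is valid, so this clause is not admissible. It is therefore refuted in some $\B \in \M_k(\A_n)$, say by $y_c \mapsto t_c$. This means that there are $a_1,\dots,a_k \in A^d$ with $(t_c(a_1),\dots,t_c(a_k)) = c$ for all $c \in C$. The operations $t_c$ are thus distinct, and each takes a value outside $\{0,1\}$. So they are the $d$ projections, and $\B$ is the whole free algebra. We conclude that
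\[
\M_k(\A_n) = \{\F_{\A_n}(n^k-2^k)\}, \qquad |F_{\A_n}(n^k-2^k)| = 2^{n^{n^k-2^k}} + n^k - 2^k.
\]
For comparison, the general upper bound is $n^{n^{n^k}}$. In the case of $\A_3$, nine elements suffice for quasiequations, while $2^{243}+5$ are required for two conclusions.
\end{exa}

\begin{exa}\label{ex:malcev}
Let $\alg{E}$ be the group $\langle \mathbb{Z}_2^5,+,0\rangle$ expanded by the operations
\begin{align*}
\lambda(u) &= (0,u_1,0,u_3,0), & u \uparrow v &= (0,\,1+u_2v_2,\,0,\,1+u_4v_4,\,0),\\
\lnot u &= (0,0,0,0,1+u_5), & u \land v &= (0,0,0,0,u_5v_5),
\end{align*}
and $\pi_i(u) = (0,0,0,0,u_i)$ for $1 \le i \le 4$. It has the Mal'cev term $x+y+z$. We show that $\M_k(\alg{E})$ has a member with at least $2^{2^k}$ elements, and that $\alg{E}$-admissibility of clauses is coNEXPTIME-complete.

For an assignment $h$, let the vector $p$ collect coordinates $1,2$ of the values of the variables, and let $p'$ collect coordinates $3,4$. By induction, for each term $\f$ there are a linear form $\ell_\f$ and a Boolean function $f_\f$ such that the first four coordinates of $h(\f)$ are
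\[
\ell_\f(p),\quad f_\f(p),\quad \ell_\f(p'),\quad f_\f(p').
\]
Write $x^{(i)}$ for coordinate $i \le 4$ of the variable $x$. Using $\pi_i$, $\lnot$, and $\land$, any propositional formula $\Phi$ in these bits translates into a term $[\Phi]$ of linear size that has value $0$ exactly when $\Phi$ is false. Let
\[
\Delta_k = \Big\{ \big[\, y_i^{(1)} \land \textstyle\bigwedge_{l \neq i} \lnot y_l^{(1)} \big] \eq 0 \ :\ 1 \le i \le k \Big\}.
\]
A substitution $\sigma$ unifies no member of $\Delta_k$ if and only if the linear map $L = (\ell_{\sigma(y_1)},\dots,\ell_{\sigma(y_k)})$ attains every unit vector, that is, maps onto $\mathbb{Z}_2^k$. In that case, as $\uparrow$ acts as the Sheffer stroke on the second coordinate, the terms $\lambda(\sigma(y_i))$ generate at least $2^{2^k}$ elements of $\F_{\alg{E}}(\omega)$. The clause $\emptyset \imp \Delta_k$ is not admissible, so some member of $\M_k(\alg{E})$ has at least this size.

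For hardness, we use the following NEXPTIME-complete problem~\cite{PRA01}. Given a propositional formula $\Theta(y_1,\dots,y_k,z_1,\dots,z_m)$ and sets $I_1,\dots,I_m \subseteq \{1,\dots,k\}$, are there functions $g_j \colon \mathbb{Z}_2^k \to \mathbb{Z}_2$, with $g_j$ depending only on the coordinates in $I_j$, such that $\Theta(e,g_1(e),\dots,g_m(e))$ holds for all $e \in \mathbb{Z}_2^k$? Let $\Sigma$ consist of
\begin{gather*}
\big[\lnot\Theta(y_1^{(1)},\dots,y_k^{(1)},z_1^{(2)},\dots,z_m^{(2)})\big] \eq 0,\\
\big[\, z_j^{(2)} \neq z_j^{(4)} \ \land\ \textstyle\bigwedge_{i \in I_j} y_i^{(1)} = y_i^{(3)} \big] \eq 0 \qquad (1 \le j \le m).
\end{gather*}
Suppose that $\sigma$ unifies all of $\Sigma$ and no member of $\Delta_k$. Then $L$ is onto. Since $p$ and $p'$ vary independently, the second line gives $f_{\sigma(z_j)} = g_j \circ L$ for some $g_j$ depending only on $I_j$. By the first line, these functions form a solution. Conversely, given a solution, fix each $y_i$ and replace $z_j$ by a term computing $g_j$ from $\lambda(y_1),\dots,\lambda(y_k)$ using $\uparrow$. This unifies $\Sigma$ and no member of $\Delta_k$. So a solution exists if and only if $\Sigma \imp \Delta_k$ is not admissible.
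\end{exa}

Table~\ref{tab} collects the bounds. Its last entry is established in the next section.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}\hline
Term for $\K$ & Size at most & Example of size at least & Admissibility & Complete for\\ \hline\hline
near-unanimity & $2^{\mathrm{poly}(k)}$ & $2^k$ \ ($\alg{2}$) & coNP & $\alg{2}$\\ \hline
Mal'cev & $2^{2^{O(k)}}$ & $2^{2^k}$ \ ($\alg{E}$) & coNEXPTIME & $\alg{E}$\\ \hline
none assumed & $2^{2^{2^{O(k)}}}$ & $2^{3^{3^k-2^k}}$ \ ($\A_3$) & 3EXPTIME & $\alg{H}$\\ \hline
\end{tabular}
\medskip
\caption{Size of $\M_k(\K)$ and complexity of admissibility of clauses, for fixed $\K$}\label{tab}
\end{table}

\section{Lower Bounds}\label{s:lower}

The clause in Example~\ref{ex:three} has exponential length, so it says nothing about complexity. We now use short clauses to force a unifier to contain $2^k$ independent subterms. Assignments to these subterms will address $2^{2^k}$ tape cells. The construction draws on the encodings of computations in finite algebras in~\cite{BJS99,Koz09} and on Stockmeyer's nested counters~\cite{Sto74}. The device of satisfying Mal'cev conditions by sending unconstrained values to a zero is taken from~\cite{KKS16}.

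We use alternating Turing machines with one tape, infinite to the right, whose head never leaves the tape. Each state is accepting, existential, or universal, and each non-accepting configuration has two successors, numbered $0$ and $1$. Acceptance is witnessed by a finite computation tree. Let $\Omega$ be the set of cell contents, namely tape symbols and pairs of a state and a tape symbol. There are \emph{local rules} $g_0,g_1 \colon \Omega^3 \to \Omega$ giving the content of a cell in the two successors from the contents of that cell and its neighbours. Missing neighbours are read as blank.

Alternating doubly exponential space equals 3EXPTIME~\cite{CKS81}. Combining two machines, we can therefore fix a machine $M$, a 3EXPTIME-complete language $L \subseteq \{0,1\}^*$, and a polynomial $q$ such that:
\begin{enumerate}
\item[(M1)] $M$ accepts $1u$ if and only if $u \in L$, and then does so within $2^{2^{q(|u|)}}$ cells.
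\item[(M2)] It is undecidable whether $M$ accepts a given word $0u$.
\end{enumerate}

Let us first describe computations of $M$ by finite trees. The ranked alphabet $\Gamma$ has a constant $\sy{nil}$, unary symbols $\sy{p}_0,\sy{p}_1$, binary symbols $\sy{q}_0,\sy{q}_1$, $\sy{c}_s$ ($s \in \Omega$), and $\sy{root}$, and a ternary symbol $\sy{step}$. For $m \ge 1$, we define:
\[
\begin{array}{lll}
\text{\emph{$1$-rows}} & \sy{p}_{e_1}(\sy{p}_{e_2}(\dots \sy{p}_{e_m}(\sy{nil})\dots)), & \\[2pt]
\text{\emph{$2$-rows}} & \sy{q}_{e_1}(R_1,\sy{q}_{e_2}(R_2,\dots \sy{q}_{e_m}(R_m,\sy{nil})\dots)) & \text{with each $R_i$ a $1$-row,}\\[2pt]
\text{\emph{$3$-rows}} & \sy{c}_{s_1}(R_1,\sy{c}_{s_2}(R_2,\dots \sy{c}_{s_m}(R_m,\sy{nil})\dots)) & \text{with each $R_i$ a $2$-row.}
\end{array}
\]
The $m$ displayed nodes other than $\sy{nil}$ are the \emph{entries} of the row, their subscripts are their \emph{values}, and $R_i$ is the \emph{address} of the $i$th entry. When speaking of the rows of a tree, we exclude tails of longer rows. Nodes labelled $\sy{p}_e$ are \emph{$1$-digits}, and nodes labelled $\sy{q}_e$ are \emph{$2$-digits}. A $1$-row or $2$-row represents the number $\sum_i e_i2^{i-1}$, whose \emph{$i$th bit} is $e_i$. A $3$-row containing exactly one state represents the configuration $s_1 \dots s_m$ followed by blanks.

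A \emph{run} is either $\sy{nil}$ or $\sy{step}(R,U_0,U_1)$, where $R$ is a $3$-row and $U_0,U_1$ are runs. Consider a tree $\sy{root}(R_0,U)$, where $R_0$ is a $1$-row and $U \neq \sy{nil}$ is a run. We call $R_0$ the \emph{ruler} and the first argument of $U$ the \emph{initial row}. Such a tree is \emph{well-formed} if:
\begin{enumerate}
\item[(W1)] In each $2$-row and $3$-row, all entries of the first address have value $0$, and the last address is the only one whose entries all have value $1$.
\item[(W2)] No blank entry of the initial row is followed by a non-blank entry.
\item[(W3)] In each subtree $\sy{step}(R,U_0,U_1)$, the row $R$ represents a configuration. According as its state is accepting, existential, or universal, neither, at least one, or both of $U_0,U_1$ differ from $\sy{nil}$.
\end{enumerate}

These conditions do not compare positions in different rows. For that purpose, we use a set $X$ of digits of a well-formed tree. Say that $X$ \emph{selects} an entry of a $2$-row or $3$-row if, among the entries of its address, those in $X$ are exactly those with value $1$. Call $X$ \emph{consistent} if:
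\begin{enumerate}
\item[(C1)] If $X$ meets some $1$-row, then it meets every $1$-row.
\item[(C2)] If the entries in $X$ form an initial segment of some $1$-row, then they do so in every $1$-row.
\item[(C3)] Suppose that $R,R'$ are the addresses of an entry and of the next entry in its row, and that $X$ contains exactly one entry $v$ of $R$ and exactly one entry $v'$ of $R'$. Then $v$ and $v'$ have different values if and only if all entries of $R$ before $v$ have value $1$.
\item[(C4)] The selected $2$-digits lie all inside $X$ or all outside $X$.
\item[(C5)] Suppose that $\sy{step}(R,U_0,U_1)$ is a subtree and that $U_e \neq \sy{nil}$ has first argument $R'$. If $v$ and $v'$ are selected entries of $R$ and $R'$, then the value of $v'$ is obtained by applying $g_e$ to the values of $v$ and its neighbours.
\end{enumerate}
Call $X$ a \emph{probe} if it contains exactly one entry of each $1$-row, and it contains a $2$-digit precisely when the entry of that digit's address lying in $X$ has value $1$.

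\begin{lem}\label{l:decode}
Let the digits of a well-formed tree be partitioned into classes, none containing both a $1$-digit and a $2$-digit. Suppose that every union of classes is consistent, and that every entry of the ruler lies in a probe that is a union of classes. Then $M$ accepts from the configuration represented by the initial row.
\end{lem}
\begin{proof}
Let $Y_1,\dots,Y_k$ be the classes of the successive entries of the ruler. By (C1), each class of $1$-digits meets every $1$-row, and hence is some $Y_i$. Each $Y_i$ is contained in a probe, so it meets every $1$-row exactly once. Applying (C2) to the sets $Y_1 \cup \dots \cup Y_i$, we see that all $1$-rows have length $k$ and that $Y_i$ consists of their $i$th entries.

Condition (C3) for $Y_1,\dots,Y_k$ now says that successive addresses in a $2$-row increase by one modulo $2^k$. By (W1), they represent $0,1,\dots,2^k-1$ in order. Let $Z_j$ be the set of $2$-digits whose address represents $j$. If a class $Z$ contained some but not all members of $Z_j$, then
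\[
Z \cup \bigcup\{Y_i : \text{the $i$th bit of $j$ is } 1\}
\]
would violate (C4). So each $Z_j$ lies within one class. If $j$ and $j'$ differ in the $i$th bit, then a probe containing $Y_i$ contains one of $Z_j,Z_{j'}$ and is disjoint from the other. Some such probe is a union of classes. Hence the sets $Z_j$ are exactly the classes of $2$-digits.

By (C3) for the sets $Z_j$ and by (W1), the addresses in each $3$-row represent $0,1,\dots,2^{2^k}-1$ in order. For each position, some union of the sets $Z_j$ selects the entry at that position in every $3$-row. So, in the situation of (C5), $R'$ is obtained from $R$ by applying $g_e$ at every position. By (W3), $R'$ contains a state, so the head has not moved beyond the row. Thus $R'$ represents successor $e$ of the configuration represented by $R$. By (W3) again, the run is an accepting computation tree.
\end{proof}

We next build these conditions into a finite algebra. A \emph{decorated tree} is a finite $\Gamma$-tree in which each digit carries a bit and is either uncoloured or has one of the colours $a,b$. Consider the following properties of decorated trees:
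\begin{enumerate}
\item[(P1)] The tree is well-formed, and the digits carrying bit $1$ form a consistent set.
\item[(P2)] Every $1$-digit is coloured.
\item[(P3)] The tree is well-formed, every digit is coloured, and the digits of colour $a$ form a probe.
\end{enumerate}
The shapes of rows and runs are given by a regular tree grammar. The remaining conditions are first-order in the labels, decorations, child relations, order of entries within a row, and the relation ``is an entry of the address of''. So (P1)--(P3) are definable in monadic second-order logic, and are therefore recognized by finite tree automata~\cite{TW68}. Taking a product, we fix one complete deterministic bottom-up automaton with state set $S$ and subsets $S_1,S_2,S_3 \subseteq S$ such that a decorated tree has property (P$i$) if and only if the state reached at its root lies in $S_i$.

Let $G$ be the disjoint union of $S$ and $\{0,1,a,b\}$. The algebra $\alg{H}$ has universe $G \times \{0,1\}^2$. Each element $u$ thus consists of a first component $\overline{u} \in G$ and two bits. If $\overline{u} \in \{a,b\}$, we call $u$ \emph{coloured}, with colour $\overline{u}$. We identify $g \in G$ with $(g,(0,0))$. The operations are as follows.
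\begin{enumerate}[\rm (i)]
\item Each $\gamma \in \Gamma$ of arity $r$ gives an operation with $r$ \emph{tree arguments} $u_1,\dots,u_r$. For $\sy{p}_e$ and $\sy{q}_e$, these are preceded by an additional \emph{data argument} $v$. If some $\overline{u_i} \notin S$, the result is $0$. Otherwise it is the state assigned to a node labelled $\gamma$ whose children have states $\overline{u_1},\dots,\overline{u_r}$. Here a $\sy{p}_e$-node is decorated with the colour, if any, and first bit of $v$, and a $\sy{q}_e$-node with the colour, if any, and second bit of $v$.

\item There are a constant $0$ and operations
\[
\alpha(u) = \begin{cases} 0 & \text{if } \overline{u} \in S_1\\ 1 & \text{otherwise,}\end{cases}
\qquad
\beta(u,v) = \begin{cases} 1 & \text{if $\overline{u} \in S_2$ and $v$ is uncoloured}\\ 1 & \text{if $\overline{u} \in S_3$ and $\overline{v} = a$}\\ 0 & \text{otherwise.}\end{cases}
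\]

\item There are ternary operations $\sy{t}_1,\sy{t}_2,\sy{t}_3$, acting separately on the two factors:
\[
\begin{array}{c|l|l}
 & \text{on } G & \text{on } \{0,1\}^2\\ \hline
\sy{t}_1(x,y,z) & x \text{ if } x \in \{y,z\}, \text{ otherwise } 0 & x\\
\sy{t}_2(x,y,z) & x \text{ if } x = z, \text{ otherwise } 0 & z \text{ if } x=y, \text{ otherwise } x\\
\sy{t}_3(x,y,z) & z \text{ if } z \in \{x,y\}, \text{ otherwise } 0 & z
\end{array}
\]
\end{enumerate}
On both factors, we have $\sy{t}_i(x,y,x) = x$ for $i=1,2,3$, and
\begin{gather*}
x = \sy{t}_1(x,x,y), \qquad \sy{t}_1(x,y,y) = \sy{t}_2(x,y,y),\\
\sy{t}_2(x,x,y) = \sy{t}_3(x,x,y), \qquad \sy{t}_3(x,y,y) = y.
\end{gather*}
These are J\'onsson's identities, so $\alg{H}$ generates a congruence distributive variety~\cite[Section~II.12]{BS81}.

Define the \emph{core} $\f^\circ$ of a term $\f$ recursively. The core of $\sy{t}_i(\f_1,\f_2,\f_3)$ is $\f_1^\circ$ for $i=1,2$ and $\f_3^\circ$ for $i=3$, and any other term is its own core. By (iii), every assignment $h$ in $\alg{H}$ satisfies
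\begin{equation}\label{e:core}
\overline{h(\f)} \in \{\overline{h(\f^\circ)},\, 0\}.
\end{equation}

Call $\f$ a \emph{tree term} if $\overline{h(\f)} \in S$ for all $h$. By~\eqref{e:core}, its core is then a tree term with the same first component under every assignment. This core is not a variable and is not headed by $0$, $\alpha$, or $\beta$. So it is headed by a symbol of $\Gamma$, and by (i) its tree arguments are tree terms. Continuing recursively, we extract from $\f$ a $\Gamma$-tree $T_\f$ and, for each digit $v$ of $T_\f$, a \emph{data term} $\delta_v$ occupying its data argument. For every $h$, the state $\overline{h(\f)}$ is the one reached on $T_\f$ when each digit $v$ is decorated according to $h(\delta_v)$.

Data terms need not be variables. The next lemma shows that, as long as they are coloured, their bits can still be prescribed.

\begin{lem}\label{l:indep}
Let $W$ be a non-empty set of assignments in $\alg{H}$, and let $V$ be the set of terms that are coloured under every $h \in W$. For $\p \in V$, let $c(\p) = (\overline{h(\p)})_{h \in W}$. Then for any map $\mu \colon \{a,b\}^W \to \{0,1\}^2$, there is an assignment under which each $\p \in V$ has bits $\mu(c(\p))$.
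\end{lem}
\begin{proof}
Give each variable $x \in V$ a value with bits $\mu(c(x))$, and proceed by induction on $\p \in V$. The operations in (i) and (ii) have no coloured values. Since $W \neq \emptyset$, a non-variable $\p \in V$ therefore has the form $\sy{t}_i(\p_1,\p_2,\p_3)$.

If $i=1$, then $\p_1 \in V$ and $c(\p_1) = c(\p)$, and $\p$ has the same bits as $\p_1$. The case $i=3$ is symmetric. If $i=2$, then $\p_1,\p_3 \in V$ and $c(\p_1) = c(\p_3) = c(\p)$. Both have bits $\mu(c(\p))$ by induction, and so does $\p$, since $\sy{t}_2(x,y,x) = x$ on $\{0,1\}^2$.
\end{proof}

For a non-empty input word $w$, let $s_1 \dots s_m$, with $m = |w|+1$, be the first $m$ cells of the initial configuration. Thus $s_m$ is blank. Using distinct variables, define
\begin{align*}
\tau_w &= \sy{root}\big(r,\ \sy{step}\big(\sy{c}_{s_1}(x_1,\dots \sy{c}_{s_m}(x_m,x)\dots),\, x',\, x''\big)\big),\\
\rho_k &= \sy{p}_0(y_1,\sy{p}_0(y_2,\dots \sy{p}_0(y_k,\sy{nil})\dots)).
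\end{align*}

\begin{lem}\label{l:red}\
\begin{enumerate}[\rm (a)]
\item Let $\f$ be a substitution instance of $\tau_w$ with $\alg{H} \models \alpha(\f) \eq 0$. Then $\f$ is a tree term and $T_\f$ is well-formed. If also $\alg{H} \not\models \beta(\f,\delta_v) \eq 0$ for every entry $v$ of the ruler, then $M$ accepts $w$.
\item Suppose that $M$ accepts $w$ within $2^{2^k} > |w|$ cells. Then $\tau_w$ has a substitution instance $\f$, in which $r$ is replaced by $\rho_k$, such that $\alg{H} \models \alpha(\f) \eq 0$ and $\alg{H} \not\models \beta(\f,\p) \eq 0$ for every term $\p$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $\overline{h(\f)} \in S_1$ for all $h$, which gives the first assertion. Let $W$ be the set of assignments under which all data terms of $T_\f$ are coloured. For an entry $v$ of the ruler, choose $h$ with $h(\beta(\f,\delta_v)) = 1$. Since $v$ is a $1$-digit, the first case in the definition of $\beta$ cannot apply. So $h \in W$, and the digits that $h$ colours $a$ form a probe containing $v$. In particular, $W \neq \emptyset$.

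With $c$ as in Lemma~\ref{l:indep}, put two digits $v,v'$ in the same class if they are both $1$-digits or both $2$-digits and $c(\delta_v) = c(\delta_{v'})$. The probes just found are unions of classes. Now let $X$ be any union of classes. For $l = 1,2$, let bit $l$ of $\mu(\xi)$ be $1$ exactly when $X$ contains an $l$-digit $v$ with $c(\delta_v) = \xi$. Lemma~\ref{l:indep} gives an assignment under which the digits carrying bit $1$ are precisely those in $X$. By (P1), $X$ is consistent.

So Lemma~\ref{l:decode} applies. The initial row begins with $s_1 \dots s_m$, and by (W2) its remaining entries are blank. Hence $M$ accepts $w$.

(b) Write an accepting computation as a well-formed tree. Use a ruler of $k$ zeros, $1$-rows of length $k$, $2$-rows of length $2^k$, and $3$-rows of length $2^{2^k}$, with addresses counting up from $0$. Let $Y_i$ be the set of $i$th entries of $1$-rows, and let $Z_j$ be the set of $2$-digits whose address represents $j$. Turn the tree into a term $\f$ by inserting $y_i$ as the data argument on $Y_i$ and a new variable $z_j$ on $Z_j$. This is an instance of $\tau_w$ of the required form.

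Under any assignment, the set $X$ of digits carrying bit $1$ is a union of sets $Y_i$ and $Z_j$. It therefore occupies the same positions in all $1$-rows, and likewise in all $2$-rows. This gives (C1) and (C2), and also (C3) because the addresses count correctly. The selected $2$-digits form a single set $Z_j$, giving (C4). The selected entries of $3$-rows all have the same position, giving (C5). So $\alg{H} \models \alpha(\f) \eq 0$.

Finally, let $\p$ be a term. Suppose that $\p^\circ = y_i$. Assign $a$ to $y_i$ and to those $z_j$ for which the $i$th bit of $j$ is $1$, and assign $b$ to all other variables. Then $\f$ takes a value in $S_2 \cap S_3$. By~\eqref{e:core}, $\p$ has colour $a$ or is uncoloured, so $\beta(\f,\p)$ takes the value $1$. If instead $\p^\circ \notin \{y_1,\dots,y_k\}$, assign $a$ to $y_1,\dots,y_k$ and $0$ to all other variables. Then $\f$ takes a value in $S_2$, while $\p^\circ$, and hence $\p$, is uncoloured. Again $\beta(\f,\p)$ takes the value $1$.
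\end{proof}

\begin{thm}\label{t:hard}
The finite algebra $\alg{H}$ generates a congruence distributive variety and has the following properties:
\begin{enumerate}[\rm (a)]
\item $\alg{H}$-admissibility of clauses is {\rm 3EXPTIME}-complete under polynomial-time reductions, even for clauses with one premise.
\item It is undecidable whether a given sentence $\forall \bar{x}\, \exists y\, (\f(\bar{x}) \eq 0 \to \p(\bar{x},y) \eq 0)$ holds in $\F_{\alg{H}}(\omega)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The upper bound is Theorem~\ref{t:upper}(a). Given a word $u$, put $w = 1u$ and $k = q(|u|) + |w|$, and let $\tau$ result from $\tau_w$ by replacing $r$ with $\rho_k$. The clause
\[
\{\alpha(\tau) \eq 0\} \ \imp\ \{\beta(\tau,y_1) \eq 0,\ \dots,\ \beta(\tau,y_k) \eq 0\}
\]
is computable in polynomial time. Suppose that $\sigma$ unifies the premise and no conclusion. The data terms of the ruler of $T_{\sigma(\tau)}$ are $\sigma(y_1),\dots,\sigma(y_k)$, so $M$ accepts $w$ by Lemma~\ref{l:red}(a), and $u \in L$. Conversely, if $u \in L$, then (M1) and Lemma~\ref{l:red}(b) give such a substitution, fixing $y_1,\dots,y_k$. So the clause is admissible if and only if $u \notin L$. Hardness follows because 3EXPTIME is closed under complement.

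(b) Let $\bar{x}$ list the variables of $\tau_w$. The sentence
\[
\forall \bar{x}\, \exists y\, \big(\alpha(\tau_w) \eq 0 \to \beta(\tau_w,y) \eq 0\big)
\]
fails in $\F_{\alg{H}}(\omega)$ if and only if $\tau_w$ has an instance $\f$ such that $\alg{H} \models \alpha(\f) \eq 0$ and $\alg{H} \not\models \beta(\f,\p) \eq 0$ for all terms $\p$. By Lemma~\ref{l:red}, with $k$ sufficiently large in part (b), this happens exactly when $M$ accepts $w$. Now apply (M2).
\end{proof}

Every universal sentence is equivalent to a finite conjunction of clauses, so the universal theory of $\F_\K(\omega)$ is always decidable. Part (b) shows that no effective test in finite algebras extends in general to sentences with even one existential quantifier after the universal ones.

\section{Finite-Valued Logics}\label{s:logics}

The bounds on generators and on complexity carry over to logics. Let $\mathrm{L} = (\A,D)$, where $\A$ is a non-trivial finite algebra and $D \subseteq A$ is a set of designated values. A term is \emph{$\mathrm{L}$-valid} if all its values lie in $D$. A \emph{rule} $\Pi / \Delta$ consists of finite sets of terms with $\Delta \neq \emptyset$. It \emph{holds} in $\mathrm{L}$ if every assignment designating all of $\Pi$ designates a member of $\Delta$. It is \emph{$\mathrm{L}$-admissible} if every substitution making all of $\Pi$ valid makes a member of $\Delta$ valid.

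\begin{prop}\label{p:logic}
Let $d \ge d_k(\A)$, and let $D^*$ be the set of elements of $\F_\A(d)$ represented by $\mathrm{L}$-valid terms. A rule with at most $k$ conclusions is $\mathrm{L}$-admissible if and only if it holds in $(\F_\A(d),D^*)$.
\end{prop}
\begin{proof}
If an assignment in $\F_\A(d)$ refutes the rule, choosing representing terms gives a substitution witnessing non-admissibility. Conversely, let $\sigma$ be such a substitution, and list the conclusions as $\p_1,\dots,\p_k$. Choose $f_i \colon \F_\A(\omega) \to \A$ sending the class of $\sigma(\p_i)$ outside $D$, and construct $g \colon \F_\A(\omega) \to \F_\A(d)$ as in Proposition~\ref{p:free}. Since $g$ is induced by a substitution, it sends the classes of valid terms into $D^*$. Since each $f_i$ factors through $g$, it sends the class of no $\sigma(\p_i)$ into $D^*$. So the rule fails in $(\F_\A(d),D^*)$.
\end{proof}

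\begin{cor}
For a fixed finite-valued logic $(\A,D)$, admissibility of multiple-conclusion rules is in {\rm 3EXPTIME}. It is in {\rm coNEXPTIME} if $\A$ has a Mal'cev term, and in {\rm coNP} if $\A$ has a near-unanimity term. It is complete for these classes for $(\alg{H},\{0\})$, $(\alg{E},\{0\})$, and classical logic, respectively.
\end{cor}
\begin{proof}
Membership in $D^*$ is checked coordinatewise, so the proof of Theorem~\ref{t:upper} applies with Proposition~\ref{p:logic} in place of Proposition~\ref{p:free}. All equations in the reductions for $\alg{H}$ and $\alg{E}$ have the form $\f \eq 0$, and may be replaced by the terms $\f$. For classical logic, the problem includes tautology checking.
\end{proof}

\section{Concluding Remarks}\label{s:conc}

The lower bounds above concern the worst case. The algorithm \textsc{ClauseAlgs} has not been implemented, and since it begins with a free algebra, it is unlikely to be practical as it stands. For lattice-based algebras, however, only $O(\log k)$ generators are needed, so the dual of the free algebra has size polynomial in $k$. This suggests adapting the method of~\cite{CFMP19} to $k$-irreducible algebras.

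We leave two questions open. Corollary~\ref{c:sc} decides $k$-structural completeness for each given $k$. Is it decidable whether $\K$ has this property for all $k$, that is, whether $\Qg(\K)$ is non-negative universally complete in the sense of~\cite{CM15}? Also, three elements suffice for triply exponential test algebras, whereas $\alg{H}$ is very large. How many truth values are needed for 3EXPTIME-completeness?

\end{document}
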